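# The cost of treating pieces as independent in Laslett's line segment problem

Claude

*Autonomous unpublished manuscript*

Fractures in a rock surface are seen through an irregular window, which cuts them into pieces. Van Zwet (2004) showed that the nonparametric maximum likelihood estimator of the length distribution on a fixed interval $[0,\tau]$ is consistent even though it treats the pieces as independent. We determine how far this result can be improved for Poisson fractures, observed in an $n\times n$ square through an independent window with short-range dependence. For every length distribution with finite mean and some mass beyond $\tau$, the error is $o_P(n^{-1/2})$, and no better bound holds in general.

Suppose in particular that the rock is covered by a Boolean model of translates of a convex body, that directions are uniform, and that the lengths have a positive density on $(0,\tau)$ and a tail of order $x^{-\alpha}$, $1<\alpha<2$. Then the error is $O_P(1/n)$ if the body has constant width. Otherwise it has exact order $n^{-\alpha/2}$, although an explicit estimator attains $1/n$ from the same data. In the latter case the counts of doubly censored pieces in any fixed length classes are asymptotically ancillary at scale $1/n$. For the mean length, the rate $n^{-\alpha/2}$ is attained and no estimator can improve it.

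Keywords: asymptotic ancillarity; Boolean model; constant width; heavy tails; nonparametric maximum likelihood estimation

## 1. Introduction

A geologist who maps the fractures in an outcrop sees them only where the rock is bare. A long fracture passes under soil and vegetation many times, and appears on the map as a number of pieces that cannot be matched reliably. Recovering the length distribution $F$ from such a map is a version of the line segment problem of Laslett (1982).

When the window is an interval of the line, each segment leaves at most one piece. The nonparametric maximum likelihood estimator (NPMLE) is then consistent (Wijers 1995), and it is efficient after slight grouping of the data (van der Laan 1996). Van der Laan (1998) treats two intervals, Wijers (1997) also treats convex planar windows, and Pawlas and Zikmundová (2019) compare several estimators by simulation.

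For irregular windows, van Zwet (2004) proposed to use the likelihood that would be correct if the pieces were independent. He proved consistency on a fixed interval $[0,\tau]$ under ergodicity. Gill and Keiding (2010) describe this as a quasi-likelihood method. They also discuss simple but inefficient estimators that discard the doubly censored pieces, an idea which they trace to Palmer (1948). We know of no published rate for van Zwet's estimator.

An $n\times n$ map contains on the order of $n^2$ pieces. One might therefore expect an error of order $1/n$, with the false independence assumption affecting only the constant. We show that it can change the rate. This happens for power-law lengths with infinite variance, which are a standard model for fractures (Bonnet *et al.* 2001).

The mechanism is as follows. The NPMLE learns about $F$ by comparing the lengths of the doubly censored pieces with the chord lengths of the window, averaged over directions. A long fracture samples many chords, all in one direction. If the chord length distribution depends on the direction, the estimator mistakes a chance excess of long fractures in some direction for a feature of $F$.

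Two related phenomena are known. Heavy-tailed grains give limit theorems with non-standard normalizations (Kaj *et al.* 2007; Aurzada and Schwinn 2018), and our Lemma 1 is an elementary result of that kind. Heavy-tailed cluster sizes slow down least squares, and reweighting repairs it (Chiang *et al.* 2023). In our problem the clusters are unobserved and the estimator is defined implicitly. Whether the large clusters do any harm is decided by the geometry of the window.

Sections 2 and 3 give the assumptions and the estimators. In Section 4 we expand the NPMLE up to $O_P(1/n)$ and, under a support condition on $F$, characterize when it has rate $1/n$. Section 5 contains lower bounds for arbitrary estimators. It also shows that, for Boolean covers with uniform directions, the grouped doubly censored pieces carry asymptotically no information in the slow case.

## 2. Notation and statement of the problem

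A fracture $z=[\vec s,x,\theta]$ has left endpoint $\vec s$, length $x>0$ and direction $\theta\in(-\pi/2,\pi/2)$. We call its endpoints *tips*. The fractures form a Poisson process $\Phi$ with intensity measure
$$d\Lambda=\lambda\,d\vec s\,dF(x)\,dJ(\theta),$$
where $J$ is known. Let $X$ have distribution $F$, write $\bar F=1-F$, and fix $\tau>0$. We assume throughout that $\mu=\mathrm EX<\infty$ and $F(\tau)<1$.

The exposed rock is a random closed set $\mathcal W$, independent of $\Phi$. It meets each given segment in finitely many intervals, almost surely, and those of positive length are called *chords*. We observe through $W_n=\mathcal W\cap B_n$, where $B_n=[-n/2,n/2]^2$.

Lengths greater than $\tau$ are grouped into one point $*$, and we put $S=(0,\tau]\cup\{*\}$. A measure on $(0,\infty)$ is also regarded as a measure on $S$. A function on $S$ is also regarded as a function on $(0,\infty)$ that is constant beyond $\tau$. The letter $C$ denotes constants that do not depend on $n$. The following assumption is always in force.

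**Assumption W.** There are $p>0$ and measures $\nu_\theta$ on $(0,\infty)$, measurable in $\theta$, with uniformly bounded masses and $\int l\,d\nu_\theta(l)=p$, such that
$$\mathrm E\Big(\sum_{\text{chords }I'\text{ of }I\cap\mathcal W}f(|I'|)-|I|\int f\,d\nu_\theta\Big)^2+\mathrm E\big(|I\cap\mathcal W|-p|I|\big)^2\le C(1+|I|)\tag{1}$$
for every $\theta$, every segment $I$ of direction $\theta$ and every measurable $f:S\to[-1,1]$. Moreover, $\nu=\int\nu_\theta\,dJ(\theta)$ satisfies $\nu(\tau,\infty)>0$.

We call the window *balanced* if $\nu_\theta$ is a multiple of $\nu$ on $S$ for $J$-almost every $\theta$.

Our main example is the *Boolean cover*. Here $\mathcal W$ is the complement of $\bigcup_i(\xi_i+\operatorname{int}K)$, where $K$ is a compact convex set with interior points and the $\xi_i$ form a Poisson process of intensity $\rho>0$. Lemma 6 in the Appendix shows that Assumption W holds, with
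$$p=e^{-\rho|K|},\qquad d\nu_\theta(l)=p\,\beta(\theta)^2e^{-\beta(\theta)l}\,dl,\tag{2}$$
where $\beta(\theta)/\rho$ is the width of $K$ perpendicular to $\theta$. This window is balanced if and only if $\beta$ is $J$-almost surely constant. For uniform $J$, this means that $K$ has constant width.

The rate that will appear is $r_n$, where
$$r_n^2=n^{-2}\,\mathrm E[X\min(X,n)].\tag{3}$$
We have $n^2r_n^2\uparrow\mathrm EX^2$, and $r_n=o(n^{-1/2})$ by dominated convergence. If $\bar F(x)\asymp x^{-\alpha}$ with $1<\alpha<2$, then $r_n\asymp n^{-\alpha/2}$. We say that $Y_n\geq0$ has *exact order* $r_n$ if both $Y_n/r_n$ and $r_n/Y_n$ are bounded in probability. The supremum norm on $[0,\tau]$ is written $\|\cdot\|$.

## 3. Two nonparametric estimators

### 3.1. The data

A *piece* is a chord of $z\cap W_n$ for some $z\in\Phi$. It is uncensored, singly censored or doubly censored according as it contains two tips, one or none. Let $n^2M_0$, $n^2M_1$ and $n^2M_2$ be the counting measures on $(0,\tau]$ of the lengths of these three kinds of pieces. Extend $M_2$ to $S$ by letting $n^2M_2\{*\}$ be the number of all pieces longer than $\tau$. These are the data used by van Zwet (2004).

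With $\ell(r,\theta)$ the line of direction $\theta$ at signed distance $r$ from the origin, put
$$\nu_n(A)=n^{-2}\iint\#\{\text{chords of }\ell(r,\theta)\cap W_n\text{ with length in }A\}\,dr\,dJ(\theta),$$
$$\bar\nu_n(y)=\nu_n(y,\infty),\qquad \kappa_n=\bar\nu_n(0),\qquad a_n(y)=\int_y^\infty\bar\nu_n(t)\,dt,\qquad m_n=\frac{a_n(\tau)}{\bar\nu_n(\tau)}.$$
Define $\bar\nu,\kappa,a,m$ from $\nu$ in the same way. Then $a_n(0)=|W_n|/n^2$ and $a(0)=p$.

We use the parameter $\eta=(G,b,c)$, where
$$G=\lambda F|_{(0,\tau]},\qquad b=\lambda\bar F(\tau)>0,\qquad c=\lambda\mathrm E(X-\tau)_+>0,$$
and we put $g(y)=G(y,\tau]+b$. For a bounded measurable function $\gamma$ on $[0,\tau]$ and a number $\zeta$, define
$$H_n(\gamma,\zeta)(y)=\zeta+\int_y^\tau\gamma(t)\,dt\quad(0\le y\le\tau),\qquad H_n(\gamma,\zeta)(*)=\zeta+m_n\gamma(\tau).$$
Let $H$ be the same operator with $m$ in place of $m_n$, and put $h_n=H_n(g,c)$ and $h=H(g,c)$. Then
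$$F(x)=1-g(x)/g(0)\quad(x\le\tau),\qquad \mu=h_n(0)/g(0).\tag{4}$$

Slide a fracture of length $x$ along a chord of length $l$. The piece is uncensored for a set of positions of measure $(l-x)_+$, and doubly censored for a set of measure $(x-l)_+$. It is singly censored with length in $dy$ for a set of measure $2\,dy$, where $y<\min(x,l)$. Hence, as in van Zwet (2004, equations (13)–(16)), the signed measures
$$dZ_0=dM_0-a_n\,dG,\qquad dZ_1=dM_1-2\bar\nu_ng\,dy,\qquad dZ_2=dM_2-h_n\,d\nu_n\tag{5}$$
have conditional mean zero given $\mathcal W$.

### 3.2. The NPMLE

If the pieces formed a Poisson process, the log-likelihood divided by $n^2$ would be, up to a constant,
$$\mathcal L_n(\eta)=\int\log G\{y\}\,dM_0(y)+\int\log g\,dM_1+\int_S\log h_n\,dM_2-\Gamma_n(\eta),$$
where
$$\Gamma_n(\eta)=\int a_n\,dG+2\int_0^\tau\bar\nu_ng\,dy+\int_Sh_n\,d\nu_n=a_n(0)g(0)+\kappa_nh_n(0).$$
The last equality follows from the identity
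$$a_n(x)+2\int_0^x\bar\nu_n\,dy+\int_{(0,x)}(x-y)\,d\nu_n(y)=a_n(0)+\kappa_nx,\tag{6}$$
which also holds without the subscripts $n$.

Let $\hat\eta=(\hat G,\hat b,\hat c)$ maximize the concave function $\mathcal L_n$ over $b,c\ge0$ and measures $G$ carried by the uncensored lengths. A maximizer exists when $\bar\nu_n(\tau)>0$. Write $\hat g$ and $\hat h=H_n(\hat g,\hat c)$ for the corresponding functions, and define $\hat F_n$ and $\hat\mu_n$ by (4).

This is van Zwet's sieved NPMLE. His probability measure $Q$ is obtained by dividing the masses
$$(a_n(0)+\kappa_nx)\,dG(x),\qquad (a_n(0)+\kappa_n\tau)b,\qquad \kappa_nc$$
by their total $\Gamma_n(\eta)$, and maximizing over that total leaves his likelihood. He works with the score equations. We specify a maximizer in order to exclude spurious solutions on the boundary.

### 3.3. An estimator based on the tips

For comparison, put $d\check G=dM_0/a_n$, and let $\check b$ solve the linear equation
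$$M_1(0,\tau]=2\int_0^\tau\bar\nu_n(y)\big(\check G(y,\tau]+\check b\big)\,dy.$$
Set $\check F_n(x)=\check G(0,x]/(\check G(0,\tau]+\check b)$. Like Palmer's estimator, it makes no use of doubly censored pieces.

## 4. Rate of convergence

Let $L_n(z)=|z\cap B_n|$, and define a signed measure on the directions by
$$\Xi_n=n^{-2}\sum_{z\in\Phi}L_n(z)\,\delta_{\theta(z)}-\lambda\mu J.$$
This is the sampling error of the length-weighted distribution of directions. It does not involve $\mathcal W$.

Lemmas 1 and 2 show that $\Xi_n$ is the only source of fluctuations larger than $1/n$. Lemma 3 gives consistency and Lemma 4 inverts the linearized score equations. Together they yield the expansion in Theorem 1. Lemma 5 decides when the leading term vanishes, and Theorem 2 draws the conclusion.

**Lemma 1.** *For bounded measurable $\psi$, the variable $\int\psi\,d\Xi_n$ has mean zero and variance $s_n^2(\psi)=\lambda\int\psi^2\sigma_n^2\,dJ$, where*
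$$\sigma_n^2(\theta)=\frac2{n^2}\int_0^\infty\mathrm E(X-u)_+\Big(1-\frac{u|\cos\theta|}n\Big)_+\Big(1-\frac{u|\sin\theta|}n\Big)_+du$$
*satisfies $r_n^2/8\le\sigma_n^2(\theta)\le\sqrt2\,r_n^2$. If $\mathrm EX^2=\infty$ and $\int\psi^2dJ>0$, then $\int\psi\,d\Xi_n/s_n(\psi)$ converges in distribution to $N(0,1)$.*

**Proof.** Since $\int L_n\,d\vec s=xn^2$, the variable equals $n^{-2}\int\psi L_n\,d(\Phi-\Lambda)$. Its variance is therefore $n^{-4}\int\psi^2L_n^2\,d\Lambda$. By Fubini's theorem,
$$\int L_n^2\,d\vec s=2\int_0^x(x-u)(n-u|\cos\theta|)_+(n-u|\sin\theta|)_+\,du,$$
which gives the formula for $\sigma_n^2$. The lower bound follows by restricting to $u\le n/2$, and the upper bound from $L_n\le\min(x,\sqrt2n)$.

The jumps of the Poisson integral are $O(1/n)$, which is $o(s_n(\psi))$ under the last two conditions. All cumulants of order at least three of the standardized variable then tend to zero. □

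For a finite signed measure $\omega$ on $S$, put
$$\|\omega\|_*=|\omega\{*\}|+|\omega(0,\tau]|+\int_0^\tau|\omega(0,y]|\,dy.$$
For $f$ on $S$, let $\|f\|_{\rm Lip}$ be the larger of $\sup_S|f|$ and the Lipschitz constant of $f$ on $(0,\tau]$. Integration by parts gives
$$\Big|\int_Sf\,d\omega\Big|\le\|f\|_{\rm Lip}\|\omega\|_*,\qquad \Big|\int_If\,d\omega\Big|\le C(\|f\|+\operatorname{var}f)\sup_{y\le\tau}|\omega(0,y]|,\tag{7}$$
where $I\subset(0,\tau]$ is any interval and $\operatorname{var}$ denotes total variation.

**Lemma 2.**

(i) *The quantities $\|\nu_n-\nu\|_*$, $\int_0^\tau|\bar\nu_n-\bar\nu|\,dy$, $\|a_n-a\|$ and $|m_n-m|$ are $O_P(n^{-1/2})$.*

(ii) *For $j=0,1$, we have $\mathrm E\sup_{y\le\tau}Z_j(0,y]^2\le16\lambda/n^2$.*

(iii) *We have $\|Z_2-\int\nu_\theta\,d\Xi_n(\theta)\|_*=O_P(1/n)$ and $\|Z_2\|_*=O_P(r_n)$.*

**Proof.** (i) Apply (1) to $I=\ell(r,\theta)\cap B_n$ and integrate over $r$ and $\theta$, using Minkowski's inequality. Here $|I|\le\sqrt2n$, the range of $r$ has length at most $\sqrt2n$, and $\int|I|\,dr=n^2$. Thus $\int f\,d(\nu_n-\nu)$ and $a_n(0)-p$ have $L^2$ norms at most $Cn^{-1/2}$, for every $f$ as in (1). Take for $f$ the indicators of $\{*\}$ and of $(0,y]$, and integrate over $y$. This bounds $\|\nu_n-\nu\|_*$, and the other claims follow from the definitions.

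(ii) Given $\mathcal W$, the measure $n^2M_0$ is a Poisson process. The measure $n^2M_1$ is the sum of two Poisson processes, one for left tips and one for right tips. Each of these three processes has total mean at most $\lambda n^2$. Apply Doob's inequality to each.

(iii) For $|f|\le1$, let $f[z]$ be the contribution of the fracture $z$ to $n^2\int f\,dM_2$. It differs by at most 2 from the sum in (1) with $I=z\cap B_n$. Conditioning on $\mathcal W$ gives
$$\begin{aligned}\mathrm E\Big(\int f\,dZ_2-\iint f\,d\nu_\theta\,d\Xi_n\Big)^2&=n^{-4}\int\mathrm E\Big(f[z]-L_n(z)\int f\,d\nu_\theta\Big)^2d\Lambda\\&\le Cn^{-4}\int_{z\cap B_n\ne\varnothing}(1+L_n)\,d\Lambda.\end{aligned}\tag{8}$$
The positions $\vec s$ for which $z$ meets $B_n$ have area at most $n^2+\sqrt2nx$, so (8) is $O(n^{-2})$. Using indicators as in (i) proves the first claim. The second follows from the first and Lemma 1, applied to $\theta\mapsto\nu_\theta(0,y]$ and $\theta\mapsto\nu_\theta\{*\}$. □

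The next lemma is van Zwet's consistency result in our parametrization. We include a short proof. It combines his pilot sequence with the midpoint device for convex models (cf. van de Geer 1993).

**Lemma 3.** $\|\hat g-g\|+|\hat c-c|\to0$ *in probability.*

**Proof.** Let $\tilde\eta=(\check G,b,c)$, with associated functions $\tilde g$ and $\tilde h$. By Lemma 2 and (7), $\tilde g\to g$ and $\tilde h\to h$ uniformly, in probability. Maximizing $\mathcal L_n(t\hat\eta)$ over $t>0$ shows that $\Gamma_n(\hat\eta)$ equals the total mass of $M_0$, $M_1$ and $M_2$. Hence $\hat g(0)$ and $\hat h(0)$ are $O_P(1)$.

Let $\eta'=(\hat\eta+\tilde\eta)/2$, with associated functions $g'$ and $h'$. By concavity, $\mathcal L_n(\eta')\ge\mathcal L_n(\tilde\eta)$. With $\chi(t)=t-1-\log t\ge(\sqrt t-1)^2$, this inequality reads
$$\begin{aligned}&\int\chi\Big(\frac{dG'}{d\check G}\Big)a_n\,d\check G+2\int_0^\tau\chi\Big(\frac{g'}{\tilde g}\Big)\bar\nu_n\tilde g\,dy+\int_S\chi\Big(\frac{h'}{\tilde h}\Big)\tilde h\,d\nu_n\\&\qquad\le\int\log\frac{g'}{\tilde g}\,(dM_1-2\bar\nu_n\tilde g\,dy)+\int_S\log\frac{h'}{\tilde h}\,(dM_2-\tilde h\,d\nu_n).\end{aligned}$$
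The functions $g'$ and $\tilde g$ are monotone and at least $b/2$, so the first logarithm has supremum and variation $O_P(1)$. The functions $h'$ and $\tilde h$ are at least $c/2$, so the second logarithm has Lipschitz norm $O_P(1)$. By (7) and Lemma 2, the right side is $o_P(1)$.

Each term on the left therefore tends to zero. By the Cauchy–Schwarz inequality, the first gives $G'-\check G\to0$ in total variation. Thus $g'-\tilde g=b'-b+o_P(1)$ uniformly, and the second gives $b'\to b$. The atom at $*$ in the third then gives $c'\to c$. Since $\hat\eta=2\eta'-\tilde\eta$, the lemma follows. □

Let $\mathbb B$ be the Banach space of pairs $v=(\gamma,\zeta)$, with $\gamma$ bounded and measurable on $[0,\tau]$ and norm $\|v\|=\|\gamma\|+|\zeta|$. Given $v\in\mathbb B$ and a finite signed measure $\omega$ on $S$, define
$$dw=\frac{d\omega-Hv\,d\nu}{h},\qquad V(x)=-2\int_0^x\frac{\bar\nu\gamma}{g}\,dy+\int_{(0,x)}(x-y)\,dw(y).\tag{9}$$
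The linearized score equations will turn out to be
$$\gamma(x)-\gamma(\tau)=\int_{(x,\tau]}\frac Va\,dG\quad(0\le x\le\tau),\qquad V(\tau)+m\,w\{*\}=0,\qquad w(S)=0.\tag{10}$$

**Lemma 4.** *For each $\omega$, the system (10) has a unique solution $v=R\omega$. The map $R$ is linear, $\|R\omega\|\le C\|\omega\|_*$, and $R\nu=(0,1)$. If $v$ satisfies (10) up to errors of at most $\varepsilon$, then $\|v-R\omega\|\le C\varepsilon$.*

**Proof.** The system says that the element
$$\Big(x\mapsto\gamma(x)-\gamma(\tau)-\int_{(x,\tau]}\frac Va\,dG+V(\tau)+m\,w\{*\},\ \ w(S)\Big)$$
of $\mathbb B$ vanishes, as one sees by first taking $x=\tau$. Write this element as $\mathcal Av-\mathcal B\omega$. By (7), $\mathcal B$ is bounded for $\|\cdot\|_*$.

When $\omega=0$, the map $v\mapsto V$ takes the unit ball to a bounded, uniformly Lipschitz family, so it is compact. The other terms of $\mathcal A-\mathrm{id}$ have finite rank. Hence $\mathcal A-\mathrm{id}$ is compact, and by the Fredholm alternative $\mathcal A$ has a bounded inverse if it is injective.

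Suppose that (10) holds with $\omega=0$. Then $-d\gamma=(V/a)\,dG$, and so
$$\int\frac{V^2}a\,dG=-\int V\,d\gamma+\gamma(\tau)\big(V(\tau)+m\,w\{*\}\big)+\zeta\,w(S).$$
Insert (9) and use Fubini's theorem. The right side becomes
$$-2\int_0^\tau\frac{\bar\nu\gamma^2}g\,dy+\int_SHv\,dw=-2\int_0^\tau\frac{\bar\nu\gamma^2}g\,dy-\int_S\frac{(Hv)^2}h\,d\nu.$$
All three integrals of squares therefore vanish. The first makes $\gamma$ constant, the second makes it zero, and the third gives $\zeta=0$. So $\mathcal A$ is invertible and $R=\mathcal A^{-1}\mathcal B$.

Finally, $v=(0,1)$ and $\omega=\nu$ give $w=0$ and $V=0$, so $R\nu=(0,1)$. □

Write $R\nu_\theta=v_\theta=(\gamma_\theta,\zeta_\theta)$, and define the bounded functions
$$\phi_x(\theta)=\frac{\bar F(x)\gamma_\theta(0)-\gamma_\theta(x)}\lambda,\qquad \phi(\theta)=\frac{Hv_\theta(0)-\mu\gamma_\theta(0)}\lambda.$$
The map $\theta\mapsto\nu_\theta$ is bounded and measurable with values in a space that is separable for $\|\cdot\|_*$. Hence $R$ commutes with integration over $\theta$. In particular, $R\nu=(0,1)$ gives $\int\phi\,dJ=1/\lambda$.

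**Theorem 1.** *Under the assumptions of Section 2,*
$$\sup_{x\le\tau}\Big|\hat F_n(x)-F(x)-\int\phi_x\,d\Xi_n\Big|+\Big|\hat\mu_n-\mu-\int\phi\,d\Xi_n\Big|=O_P(1/n),$$
*and*
$$\|\hat F_n-F\|+|\hat\mu_n-\mu|=O_P(r_n)=o_P(n^{-1/2}).$$
*If $\mathrm EX^2=\infty$, then $s_n(\phi)\asymp r_n$ and $(\hat\mu_n-\mu)/s_n(\phi)$ converges in distribution to $N(0,1)$.*

**Proof.** Put $\hat v=(\gamma,\zeta)=(\hat g-g,\hat c-c)$ and $\delta_n=\|\hat v\|+n^{-1/2}$. By Lemma 3, $\delta_n=o_P(1)$. Define
$$du_1=\frac{dM_1}{\hat g}-2\bar\nu_n\,dy=\frac{dZ_1-2\bar\nu_n\gamma\,dy}{\hat g},\qquad du_2=\frac{dM_2}{\hat h}-d\nu_n=\frac{dZ_2-H_n\hat v\,d\nu_n}{\hat h},$$
$$U(x)=u_1(0,x)+\int_{(0,x)}(x-y)\,du_2(y).$$
The measure $\hat G$ charges every uncensored length, and $\hat b,\hat c>0$ with probability tending to one. On this event all partial derivatives of $\mathcal L_n$ vanish at $\hat\eta$. As $M_1\{\tau\}=0$ almost surely, this means that
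$$(a_n-U)\,d\hat G=dM_0,\qquad U(\tau)+m_nu_2\{*\}=0,\qquad u_2(S)=0.\tag{11}$$

Let $w$ and $V$ be given by (9) with $v=\hat v$ and $\omega=Z_2$. We compare (11) with (10). Since $1/\hat g$ is monotone and bounded in probability, (7) and Lemma 2 give
$$\sup_{x\le\tau}\Big|u_1(0,x)+2\int_0^x\frac{\bar\nu\gamma}g\,dy\Big|=O_P(\delta_n^2).$$
Next,
$$d(u_2-w)=\Big(\frac1{\hat h}-\frac1h\Big)dZ_2-\frac{H_n\hat v}{\hat h}\,d(\nu_n-\nu)-\Big(\frac{H_n\hat v}{\hat h}-\frac{H\hat v}h\Big)d\nu.$$
The first two coefficients have Lipschitz norm $O_P(\delta_n)$, and the measures they multiply have $\|\cdot\|_*$-norm $O_P(n^{-1/2})$. The third coefficient is uniformly $O_P(\delta_n^2)$. By (7),
$$\|U-V\|+|u_2\{*\}-w\{*\}|+|u_2(S)-w(S)|=O_P(\delta_n^2).$$
Also, $\|V\|$ and $w\{*\}$ are $O_P(\delta_n)$. The last two equations of (10) thus hold up to $O_P(\delta_n^2)$.

The first equation of (11) gives
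$$d(\hat G-G)=\frac{dZ_0+U\,dG}{a_n-U}.$$
The denominator exceeds $a(\tau)/2$ with probability tending to one. Its variation is $O_P(1)$, because $u_1$ and $u_2$ have total variation $O_P(1)$. By (7), the integral of $dZ_0/(a_n-U)$ over $(x,\tau]$ is $O_P(1/n)$, uniformly in $x$. Moreover, $\|U/(a_n-U)-V/a\|=O_P(\delta_n^2)$. So the first equation of (10) also holds up to $O_P(\delta_n^2)$.

Lemma 4 now yields $\hat v=RZ_2+O_P(\delta_n^2)$. Since $\delta_n=o_P(1)$ and $\|Z_2\|_*=O_P(n^{-1/2})$, it follows that $\delta_n=O_P(n^{-1/2})$. By Lemma 2(iii),
$$\hat v=\int v_\theta\,d\Xi_n(\theta)+O_P(1/n),\qquad\|\hat v\|=O_P(r_n).$$
Expanding the ratios in (4), with remainder $O_P(\|\hat v\|^2)$, proves the first two assertions. The last follows from Lemma 1, because $\int\phi\,dJ\ne0$ and $nr_n\to\infty$. □

If the window is balanced, then $v_\theta$ is a multiple of $(0,1)$ for almost every $\theta$, and all the $\phi_x$ vanish almost everywhere. We now prove the converse. Some care is needed, since a change in $g$ that merely rescales $\lambda$ has no effect on $F$.

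**Lemma 5.** *Suppose that the window is not balanced and that one of the following holds:*

(a) *the support of $F$ contains $[0,\tau]$;*

(b) *the cover is Boolean, and $F|_{(0,\tau]}$ is neither zero nor a single atom.*

*Then $\int\phi_x^2\,dJ>0$ for some $x\in(0,\tau]$.*

**Proof.** Suppose not. By (10), $\phi_x(\theta)$ is right-continuous in $x$. Hence for almost every $\theta$ it vanishes for all $x$, which means that $\gamma_\theta=sg$ for some number $s$.

Fix such a $\theta$. Then $Hv_\theta=sh+t$ for a constant $t$. With $w$ and $V$ as in (9) for $v=v_\theta$ and $\omega=\nu_\theta$, put $w^\circ=w+s\nu$ and $D=V-sa$. By (6),
$$dw^\circ=\frac{d\nu_\theta-t\,d\nu}h,\qquad D(x)=\int_{(0,x)}(x-y)\,dw^\circ(y)-s(p+\kappa x).$$
Since $D$ is continuous, (10) becomes
$$D=0\text{ on the support of }G,\qquad D(\tau)=-m\,w^\circ\{*\},\qquad w^\circ(S)=s\kappa.\tag{12}$$

In case (a), $D$ vanishes on $[0,\tau]$. Taking $x=0$ gives $s=0$, and then $w^\circ=0$ on $(0,\tau)$. The last two equations of (12) give $w^\circ\{*\}=w^\circ\{\tau\}=0$. So $\nu_\theta=t\nu$ on $S$ for almost every $\theta$, a contradiction.

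In case (b), $v_\theta$ is a continuous function of $\beta(\theta)$, and the multiples of $g$ form a closed set. So (12) also holds when $\nu_\theta$ is the measure (2) with parameter $\beta^*=\operatorname{ess\,sup}_J\beta$. For this choice,
$$\frac{d\nu}{d\nu_\theta}(l)=\int(\beta/\beta^*)^2e^{(\beta^*-\beta)l}\,dJ$$
is strictly increasing in $l$, because $\beta$ is not almost surely constant. Thus $d\nu_\theta/d\nu-t$ is strictly decreasing on $S$, with $*$ ordered last. Consequently $D'(x)=w^\circ(0,x]-s\kappa$ first increases strictly and then decreases strictly, where either phase may be absent. Its end values are $D'(0)=-s\kappa$ and $D'(\tau)=-w^\circ\{*\}$. There are three cases.

1. If $w^\circ\{*\}\ge0$, then $w^\circ$ has positive density on $(0,\tau]$. So $D'<0$ on $[0,\tau)$.
2. If $w^\circ\{*\}<0$ and $s\le0$, then $D'(0)\ge0$ and $D'(\tau)>0$. So $D'>0$ on $(0,\tau]$.
3. If $w^\circ\{*\}<0$ and $s>0$, then $D'$ changes sign once. So $D$ decreases from $D(0)=-sp<0$ and afterwards increases strictly.

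In each case $D$ has at most one zero. This contradicts (12), because the support of $G$ has at least two points. □

Theorem 1 and Lemmas 1 and 5 together prove our main result.

**Theorem 2.** *Under the assumptions of Section 2 the following hold.*

(i) *If $\mathrm EX^2<\infty$ or the window is balanced, then $\|\hat F_n-F\|=O_P(1/n)$.*

(ii) *Suppose that $\mathrm EX^2=\infty$, that the window is not balanced, and that (a) or (b) of Lemma 5 holds. Then, for some $x\le\tau$, we have $s_n(\phi_x)\asymp r_n$ and*
$$\frac{\hat F_n(x)-F(x)}{s_n(\phi_x)}\to N(0,1)$$
*in distribution. Hence $\|\hat F_n-F\|$ has exact order $r_n$, and $n\|\hat F_n-F\|\to\infty$ in probability.*

**Corollary 1.** *Let the cover be Boolean and let $J$ be uniform.*

(i) *Suppose that $\mathrm EX^2=\infty$ and that $F|_{(0,\tau]}$ is neither zero nor a single atom. Then $\|\hat F_n-F\|=O_P(1/n)$ if and only if $K$ has constant width.*

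(ii) *Suppose that $K$ does not have constant width. For every positive sequence $\varepsilon_n\to0$ there is an $F$ with finite mean such that $\|\hat F_n-F\|/(\varepsilon_nn^{-1/2})\to\infty$ in probability.*

**Proof.** Part (i) follows from Theorem 2 and (2). For (ii), we may enlarge $\varepsilon_n$ so that it decreases and $n\varepsilon_n\to\infty$. Choose a finite measure $\omega$ on $[1,\infty)$ with $\omega(n,\infty)\ge\varepsilon_n$ for all $n$. Let $dF$ be proportional to $x^{-1}d\omega(x)+\mathbf 1_{(0,\tau]}(x)\,dx$. Then $\mu<\infty$ and
$$nr_n^2\ge\mathrm E[X;X>n]\ge\varepsilon_n/C.$$
Thus $\mathrm EX^2=\infty$ and $r_n/(\varepsilon_nn^{-1/2})\to\infty$. Apply Theorem 2(ii). □

So the NPMLE keeps the rate $1/n$ under a cover of discs or of Reuleaux triangles, but can lose it under aligned squares or non-circular ellipses. Part (ii) shows that the bound $o_P(n^{-1/2})$ of Theorem 1, which corresponds to the fourth root of the number of pieces, cannot be improved.

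## 5. Lower bounds for arbitrary estimators

### 5.1. The optimal rates

We first show that the slow rate can be avoided for $F|_{[0,\tau]}$ but not for $\mu$. The lower bounds use Le Cam's two-point method.

**Theorem 3.** *Under the assumptions of Section 2 the following hold.*

(i) *The estimator of Section 3.3 satisfies $\|\check F_n-F\|=O_P(1/n)$, uniformly in $F$.*

(ii) *Let $\mathrm EX^2=\infty$. There are $\varepsilon>0$ and distributions $F_n$, with $dF_n/dF\to1$ uniformly, such that*
$$\liminf_{n\to\infty}\ \max_{F'\in\{F,F_n\}}P_{F'}\big(|\hat t_n-\mu(F')|\ge\varepsilon r_n\big)\ge\tfrac14$$
*for all estimators $\hat t_n$. This holds even if $\hat t_n$ may use $\lambda$, $\mathcal W$ and the whole of every fracture that meets $B_n$.*

(iii) *If $0<F(x)<1$, the statement in (ii) holds for estimating $F'(x)$, with $1/n$ in place of $r_n$ and with no condition on $\mathrm EX^2$.*

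**Proof.** (i) We have $d(\check G-G)=dZ_0/a_n$ and
$$2(\check b-b)\int_0^\tau\bar\nu_n\,dy=Z_1(0,\tau]-2\int_0^\tau\bar\nu_n(y)\,(\check G-G)(y,\tau]\,dy.$$
Use (7) and parts (i) and (ii) of Lemma 2, whose bounds do not involve $F$. The denominator of $\check F_n$ estimates $\lambda$, which does not depend on $F$ either.

(ii) Let $dF_n=(1+q_n)\,dF$, where
$$q_n(x)=t\,\frac{\min(x,n)-\mathrm E\min(X,n)}{n^2r_n}.$$
Then $|q_n|\le t/(nr_n)\to0$, and $\mu(F_n)-\mu\sim tr_n$. Furthermore,
$$\int_{z\cap B_n\ne\varnothing}q_n^2\,d\Lambda\le\frac{\lambda t^2}{n^4r_n^2}\,\mathrm E\big[(n^2+\sqrt2nX)(\min(X,n)^2+\mu^2)\big]\le Ct^2.$$
By (15) in the Appendix, the two laws of the observations are within total variation distance $1/2$ if $t>0$ is small. The error probabilities of any test between them then sum to at least $1/2$. Apply this to the test that picks the mean nearer to $\hat t_n$, and take $\varepsilon=t/3$.

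(iii) Argue in the same way with $q_n=t(\mathbf 1_{(0,x]}-F(x))/n$. □

### 5.2. The doubly censored pieces

The estimator $\check F_n$ ignores $M_2$, which contains nearly all the pieces when $\mu$ is large. One might hope that some other use of $M_2$ would keep the rate $1/n$ and improve the constant. For Boolean covers without constant width, this is impossible when the censored lengths are recorded in finitely many classes.

Fix $0=t_0<\dots<t_k=\tau$. Let $N_1\in\mathbb Z^k$ count the singly censored pieces in the classes $(t_{i-1},t_i]$. Let $N_2\in\mathbb Z^{k+1}$ count the doubly censored pieces in these classes, together with the pieces longer than $\tau$. The uncensored lengths are kept exactly, so $\check F_n$ can still be computed. We write $\operatorname{Law}_F$ for conditional laws given $\mathcal W$, and $d_{TV}$ for total variation distance.

**Theorem 4.** *Let the cover be Boolean, with $K$ not of constant width. Let $J$ be uniform and $\mathrm EX^2=\infty$. If $|dF_n/dF-1|\le A/n$ for a constant $A$, then*
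$$d_{TV}\Big(\operatorname{Law}_{F_n}(M_0,N_1,N_2),\ \operatorname{Law}_{F_n}(M_0,N_1)\otimes\operatorname{Law}_F(N_2)\Big)\to0$$
*in probability.*

In other words, $N_2$ may be replaced by an independent vector simulated under the fixed distribution $F$. On these neighbourhoods of $F$, this changes the distribution of any estimator or test by $o(1)$. The local experiments with and without $N_2$ are therefore asymptotically equivalent.

**Proof.** A fracture that contributes to $M_0$ has no other piece. So $M_0$ is conditionally independent of $(N_1,N_2)$, and we may omit it.

Fix $T_0>\max(\tau,\operatorname{diam}K)$ with $F(T_0)>F(\tau)$, and let $T\ge T_0$. Divide the fractures that meet $B_n$ into three groups:

- group $s$: those of length at most $T$;
- group $t$: longer ones with at least one tip in $W_n$;
- group $h$: longer ones with both tips hidden.

The groups are conditionally independent, and
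$$N_1=N_1^s+N_1^t,\qquad N_2=N_2^s+N_2^t+N_2^h.$$

Each of these five vectors has the form $\sum_jj\,\xi_j$. Here $\xi_j$ counts the fractures of the group that contribute the vector $j$, and the $\xi_j$ are conditionally independent Poisson variables, with means $\Pi_{n,j}$, say. Let $\pi_j^\circ$ be $\lambda$ times the probability under $F$ that a fracture $[0,X,\Theta]$, seen through $\mathcal W$, belongs to the group and contributes $j$. We claim that for each $j$, under both $F$ and $F_n$,
$$P(\Pi_{n,j}\ge n^2\pi_j^\circ/2)\to1.\tag{13}$$
To see this, count only fractures of length at most $x'$ with $\vec s\in B_{n-2x'}$. They lie inside $B_n$. Under $F$, their part of $\Pi_{n,j}$ is the integral over $\vec s$ of a bounded stationary field with finite range of dependence. The weak law of large numbers gives (13) if $x'$ is large. Passing to $F_n$ changes $\Pi_{n,j}$ by a factor $1+O(1/n)$.

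*Step 1: $N_2^h$ absorbs shifts of order $n$.* Consider the $\pi^\circ_j$ belonging to $N_2^h$. They are positive when $j$ is a coordinate vector. Indeed, by Lemma 6 a long fracture has positive probability of being hidden except for one interior chord in a prescribed class.

Regard a unit vector $u\in\mathbb R^{k+1}$ as a step function on $S$, and put $u_0=0$. By (2),
$$\int u\,d\nu_\theta=p\beta(\theta)\sum_{i=0}^k(u_{i+1}-u_i)e^{-\beta(\theta)t_i}.$$
This exponential sum has finitely many zeros as a function of $\beta$, while $\beta(\theta)$ is continuous and not constant. Hence $\int(\int u\,d\nu_\theta)^2dJ>0$.

A fracture of length $x>T$ has both tips covered with probability $(1-p)^2$. By (1), its contribution $j$ satisfies
$$\mathrm E\big[\langle u,j\rangle^2;\text{ both tips covered}\big]\ge\tfrac12(1-p)^2x^2\Big(\int u\,d\nu_\theta\Big)^2-C(1+x).$$
Since $\mathrm EX<\infty=\mathrm EX^2$, integration gives $\sum_j\pi_j^\circ\langle u,j\rangle^2=\infty$ for every $u$. By compactness of the unit sphere, the least eigenvalue of $\sum_{j\in\mathcal J}\pi_j^\circ jj^{\top}$ tends to infinity as the finite set $\mathcal J$ increases to $\{j:\pi_j^\circ>0\}$. Lemma 7 and (13) now show that, for every $A'$,
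$$\sup_{v\in\mathbb Z^{k+1},\,|v|\le A'n}d_{TV}\big(\operatorname{Law}(N_2^h+v),\operatorname{Law}(N_2^h)\big)\to0\tag{14}$$
in probability, under both $F$ and $F_n$.

Let $v_n$ be the conditional mean of $N_2^s$ under $F$, rounded to integers. The lengths in group $s$ are bounded, so by (1) the conditional variance of $N_2^s$ is $O_P(n^2)$. Passing to $F_n$ changes its conditional mean by $O_P(n)$. Thus $N_2^s-v_n=O_P(n)$ under both distributions. Put
$$N_2'=v_n+N_2^t+N_2^h.$$
Conditioning on groups $s$ and $t$ and applying (14), we find that the laws of $(N_1,N_2)$ and $(N_1,N_2')$ are at distance $o_P(1)$, under both $F$ and $F_n$.

*Step 2: $N_1^s$ absorbs the tips of the long fractures.* By Lemma 6, a fracture with length in $(\tau,T_0]$ has positive probability of showing just one piece, singly censored and in a prescribed class. Apply (13) and Lemma 7, with $\mathcal J$ the set of coordinate vectors. With probability tending to one, a shift by any $v\in\mathbb Z^k$ changes the law of $N_1^s$ by at most $C_0(|v|+1)/n$, where $C_0$ does not depend on $T$.

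Under $F_n$, group $t$ has conditional expected size at most $2\lambda n^2\bar F_n(T)$, and each member contributes at most two pieces to $N_1$. If $v_n'$ is the rounded conditional mean of $N_1^t$ under $F_n$, it follows that
$$\mathrm E\big(|N_1^t-v_n'|\,\big|\,\mathcal W\big)\le n\big(8\lambda\bar F_n(T)\big)^{1/2}+\sqrt k.$$
Condition on groups $t$ and $h$. The law of $(N_1,N_2')$ is then seen to be within $C_1\bar F(T)^{1/2}+o_P(1)$ of the law of $(N_1^s+v_n',N_2')$, where $C_1$ does not depend on $T$. The last pair has conditionally independent components.

*Step 3: removing the dependence on $F_n$.* Given $\mathcal W$, the vector $N_2'$ is a function of the fractures longer than $T$ that meet $B_n$. Over these fractures,
$$\int(dF_n/dF-1)^2\,d\Lambda\le\lambda A^2\big(\bar F(T)+\sqrt2\mu/n\big).$$
By (15), the laws of $N_2'$ under $F_n$ and $F$ are within $C_2\bar F(T)^{1/2}+o(1)$, where $C_2$ does not depend on $T$. By Step 1, $\operatorname{Law}_F(N_2')$ is within $o_P(1)$ of $\operatorname{Law}_F(N_2)$. By Step 2, $\operatorname{Law}_{F_n}(N_1^s+v_n')$ is within $C_1\bar F(T)^{1/2}+o_P(1)$ of $\operatorname{Law}_{F_n}(N_1)$.

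The distance in the theorem is therefore at most $(2C_1+C_2)\bar F(T)^{1/2}+o_P(1)$. Let $T\to\infty$. □

The condition on the width cannot be dropped. Suppose that $K$ has constant width, $k\ge2$ and $F(\tau-)>0$. Let $I_1$ and $I_k$ be the first and last classes, and take
$$f=\frac{\mathbf 1_{I_1}}{\nu(I_1)}-\frac{\mathbf 1_{I_k}}{\nu(I_k)},\qquad \frac{dF_n}{dF}=1+\frac An\big(\mathbf 1_{(\tau,\infty)}-\bar F(\tau)\big).$$
Then $\int f\,d\nu_\theta=0$ for all $\theta$. By (8), $\int f\,dZ_2$ has second moment at most $C/n^2$ for large $n$ under both distributions, with $C$ independent of $A$. The perturbation changes the derivative of $h$ on $[0,\tau]$ by $-\lambda A\bar F(\tau)F(y)/n$. It therefore moves the conditional mean of $\int f\,dM_2$ by $(c_1+o_P(1))A/n$, where $c_1>0$. For large $A$, the vector $N_2$ distinguishes $F_n$ from $F$ with small error probabilities.

## Appendix. Boolean covers and Poisson laws

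**Lemma 6.** *Along a line of direction $\theta$, the exposed and covered intervals of the Boolean cover form a stationary alternating renewal process. The exposed lengths are exponential with rate $\beta(\theta)$, and the covered lengths have unbounded support. Assumption W holds with (2).*

**Proof.** The description along a line is classical (Hall 1988). The grains cut out intervals with independent, identically distributed, bounded lengths, whose left endpoints form a Poisson process of rate $\beta(\theta)$. The exposed and covered intervals are thus the idle and busy periods of an $M/G/\infty$ queue. Idle periods occur at rate $p\beta(\theta)$, which gives (2).

Now sum $f$ over the lengths of those chords of the whole line that begin in $I$. This sum has mean $|I|\int f\,d\nu_\theta$, and it differs by at most 3 from the sum in (1). Split $I$ into unit subsegments and one remainder. Each chord begins at the right endpoint of a grain interval, so the contribution of a subsegment is dominated by a Poisson variable of mean at most $\max\beta$. Since $f$ is constant beyond $\tau$, this contribution depends only on grains within distance $\tau+1$ of the subsegment.

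The contributions therefore have bounded variances and a bounded range of dependence, so the variance of their sum is at most $C(1+|I|)$. The same argument applies to $|I\cap\mathcal W|$. □

If two Poisson processes have finite intensity measures $\Lambda_0$ and $(1+q)\Lambda_0$, their likelihood ratio has second moment $\exp\int q^2d\Lambda_0$. By the Cauchy–Schwarz inequality, their laws satisfy
$$d_{TV}\le\tfrac12\Big(\exp\int q^2\,d\Lambda_0-1\Big)^{1/2}.\tag{15}$$

The last lemma is a smoothness bound of a kind familiar from Poisson approximation.

**Lemma 7.** *Let $N=\sum_{j\in\mathbb Z^d}j\,\xi_j$, where the $\xi_j$ are independent Poisson variables with summable means. Let $\mathcal J\subset\mathbb Z^d$ be finite and contain the coordinate vectors. Suppose that $\mathrm E\xi_j\ge n^2\pi_j>0$ for $j\in\mathcal J$, and let $\varsigma$ be the least eigenvalue of $\Sigma=\sum_{j\in\mathcal J}\pi_jjj^\top$. Then, for all $v\in\mathbb Z^d$, the laws of $N+v$ and $N$ satisfy*
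$$d_{TV}\le\frac{|v|}{n\sqrt\varsigma}+\frac Cn,$$
*where $C$ depends only on $\mathcal J$ and the $\pi_j$.*

**Proof.** Let $d_H$ be the Hellinger distance, that is, the $\ell^2$ distance between square roots of probability mass functions. If $\xi$ is Poisson with mean $t$, then
$$d_H^2(\xi+1,\xi)=\mathrm E\big(\sqrt{\xi/t}-1\big)^2\le\mathrm E(\xi/t-1)^2=1/t.$$
Hence $d_H(\xi+i,\xi)\le|i|/\sqrt t$ for every integer $i$. Squared Hellinger distance is subadditive over products, and $d_{TV}\le d_H$. Any representation $v=\sum_{j\in\mathcal J}i_j\,j$ with integer coefficients therefore gives
$$d_{TV}\le n^{-1}\Big(\sum_{j\in\mathcal J}i_j^2/\pi_j\Big)^{1/2}.$$
The real coefficients $i_j=\pi_j\langle j,\Sigma^{-1}v\rangle$ represent $v$, and they satisfy $\sum i_j^2/\pi_j=v^\top\Sigma^{-1}v\le|v|^2/\varsigma$. Round them to integers, and correct the resulting error using the coordinate vectors. Each coefficient changes by an amount bounded in terms of $\mathcal J$, and the bound follows. □
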